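# TWO-SIDED BOUNDS FOR THE BEST MEAN SQUARE GAUSSIAN APPROXIMATION TO A GENERAL EMPIRICAL PROCESS, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

Mason (2001) derived moment bounds for the weighted approximation to the uniform empirical process, whose rate is $n^{-\nu}$ with $\nu<1/2$. We ask which index classes admit such rates. For every $L^2$-bounded class on a standard Borel probability space, we bound from above and below the best mean square error of a coupling with a Brownian bridge, the supremum over the class being taken outside the expectation. Both bounds depend on one function, which measures how well the class is approximated by sub-Gaussian linear images of itself. They determine the best exponent in the range $\nu<1/2$, and each is attained. The same bounds hold for the quadratic Wasserstein distance in the central limit theorem, for every law with finite second moment on a separable Hilbert space. For isotropic vectors they can be expressed through Shannon's distortion-rate function of one summand, with constants free of the dimension.

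*AMS subject classifications:* 60F17, 60F05, 62B15.

*Keywords and phrases:* weighted approximation, Wasserstein distance, rate distortion, equivalence of experiments.

## 1 Introduction and statements of main results

Let $\xi,\xi_1,\xi_2,\dots$ be independent with common law $P$ on a standard Borel space. Write $L_0^2$ for the square integrable functions with mean zero under $P$. For $n\ge1$ let

$$\alpha_n(h)=n^{-1/2}\sum_{i=1}^n h(\xi_i),\qquad h\in L_0^2,$$

be the *empirical process*. A *Brownian bridge* $B$ is a centered Gaussian process on $L_0^2$ with $EB(f)B(h)=\int fh\,dP$.

When $P$ is uniform on $(0,1)$, consider the weighted indicators

$$h_t=\frac{1_{[0,t]}-t}{(t(1-t))^{1/2-\nu}},\qquad 0<t<1. \tag{1}$$

Csörgő, Csörgő, Horváth and Mason (1986), for $\nu<1/4$, and Mason and van Zwet (1987), for $\nu<1/2$, constructed couplings in which $n^\nu\sup_{1/n\le t\le1-1/n}|\alpha_n(h_t)-B(h_t)|$ is bounded in probability. Mason (2001) showed that this variable has exponential tails, and deduced that certain local experiments are asymptotically Gaussian.

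For neighborhoods of size $n^{-1/2}$, his deduction needs only a moment bound on $\alpha_n(h)-B(h)$ that is uniform in the score $h$. Such a bound makes sense for any class, whether or not it is Donsker or totally bounded, and a weight can be absorbed into the class as in (1). For a bounded set $\mathcal H\subset L_0^2$ we therefore define

$$\rho_n(\mathcal H)=\inf\ \sup_{h\in\mathcal H}\big(E|\alpha_n(h)-B(h)|^2\big)^{1/2},$$

where the infimum is over all couplings of the sample with $B$. Our aim is to identify the property of $\mathcal H$ that governs this quantity.

For $K>0$ let $\mathcal T_K$ be the set of linear maps $T:L_0^2\to L_0^2$ such that

$$\int e^{Tf}dP\le \exp(K^2\|f\|_2^2/2)\quad\text{for all }f\in L_0^2,$$

and put

$$\tau(K)=\inf_{T\in\mathcal T_K}\ \sup_{h\in\mathcal H}\|h-Th\|_2 .$$

One may think of $T$ as Winsorizing all of $\mathcal H$ at once, subject to linearity. The function $\tau$ is bounded and nonincreasing, and it involves only one observation. For a nonincreasing $\varphi\ge0$ set

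$$J_n(\varphi)=\int_0^1\varphi\Big(u\sqrt{n/\log(en)}\Big)\log(e/u)\,du .$$

Throughout, $C$ denotes a universal constant whose value may change.

**Theorem 1.1** *For every $P$, every bounded $\mathcal H\subset L_0^2$ and all $n\ge1$,*

$$\tau(\sqrt n)\le\rho_n(\mathcal H)\le C\,J_n(\tau). \tag{2}$$

Since $u^{-2\nu}\log(e/u)$ is integrable on $(0,1)$ for $\nu<1/2$, the following is immediate.

**Corollary 1.1** *Let $\mathcal H$ be bounded and $0<\nu<1/2$. If $\rho_n(\mathcal H)=O(n^{-\nu})$, then $\tau(K)=O(K^{-2\nu})$ as $K\to\infty$. Conversely, if $\tau(K)=O(K^{-2\nu})$, then $\rho_n(\mathcal H)=O((n^{-1}\log n)^{\nu})$.*

Thus $\tau$ determines the best exponent throughout the range of Mason and van Zwet. We show in Section 2 that each side of (2) is attained. In particular, the logarithm in the corollary cannot be removed.

There is a parallel result for sums of vectors. Let $X$ be centered in a separable Hilbert space, with $E|X|^2<\infty$ and covariance $\Sigma$. Let $S_n$ be a sum of $n$ independent copies of $X$, and let $G_\Sigma$ be centered Gaussian with covariance $\Sigma$. Write $W$ for the quadratic Wasserstein distance. Define $\tau_X(K)=\inf(E|X-Y|^2)^{1/2}$, the infimum being over all $Y$ jointly distributed with $X$ such that

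$$Ee^{\langle\theta,Y\rangle}\le\exp(K^2\langle\Sigma\theta,\theta\rangle/2)\quad\text{for all }\theta. \tag{3}$$

**Theorem 1.2** *For every such $X$ and all $n\ge1$,*

$$\tau_X(\sqrt n)\le W(n^{-1/2}S_n,G_\Sigma)\le C\,J_n(\tau_X).$$

For a centered, square integrable $X$ in $\mathbb R^d$ put

$$r_X(K)^2=\sup_Z\big\{E|E[X|Z]|^2-K^2I(X;Z)\big\},$$

where $Z$ ranges over random vectors jointly distributed with $X$, and $I$ is mutual information in nats. If $\mathcal D$ is Shannon's distortion-rate function of $X$ for squared error, then

$$r_X(K)^2=\sup_{R\ge0}\{E|X|^2-\mathcal D(R)-K^2R\}.$$

Call $X$ *isotropic* if it is centered with identity covariance.

**Theorem 1.3** *For every $d$, every isotropic $X$ in $\mathbb R^d$ and all $n\ge1$, with $G$ standard normal,*

$$2^{-1/2}\,r_X(2\sqrt n)\le W(n^{-1/2}S_n,G)\le C\,J_n(r_X).$$

On the real line, necessary and sufficient conditions for rates in the central limit theorem go back to Ibragimov (1966). We know of no earlier counterpart for general classes, or with constants free of the dimension. The couplings of Koltchinskii (1994), Rio (1994) and Cattaneo, Masini and Underwood (2026) give sufficient conditions in terms of Haar approximation, variation or entropy.

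Upper bounds on $W$ are known for bounded vectors (Zhai (2018); Eldan, Mikulincer and Zhai (2020)), under a Poincaré inequality (Courtade, Fathi and Pananjady (2019)), and under fourth moment conditions (Bonis (2020); Fang, Su, Wang and Wang (2026); Ruan (2026)). Sharpness in that work refers to particular laws, whereas Theorems 1.2 and 1.3 apply from both sides to each law. Related comparisons of sums with Gaussian vectors, in convex order, appear in the preprint arXiv:2612.43060.

The proof has two main steps. First, the optimality conditions of rate-distortion theory turn an arbitrary vector into a martingale whose increments are conditionally sub-Gaussian at decreasing scales. Second, each scale is replaced by a Gaussian vector at a cost that is linear in its sub-Gaussian constant. The second step starts from results of van Handel (2025) and Hua, Song and Tudose (2026).

**Remark 1.1** Our bounds concern second moments, with the supremum outside the expectation. They do not contain Mason's exponential inequality. Nor can $\tau$ resolve rates of order $n^{-1/2}$ or faster. A single standard normal function and a single Rademacher function both have $\tau(K)=(1-K)_+$, yet $\rho_n=0$ for the first and $\rho_n\ge cn^{-1/2}$ for the second.

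## 2 Examples and applications

### 2.1 Weighted approximations and the sharpness of the bounds

**Proposition 2.1.** *Let $\mathcal H$ be bounded and $0<\nu<1/2$. Suppose that for each integer $m\ge2$ there is a closed subspace $\mathcal E_m\subset L_0^2$ on which $\|f\|_\infty\le\sqrt m\|f\|_2$, and that $\sup_{h\in\mathcal H}\operatorname{dist}(h,\mathcal E_m)=O(m^{-\nu})$. Then $J_n(\tau)=O(n^{-\nu})$, and hence $\rho_n(\mathcal H)=O(n^{-\nu})$.*

For the class (1), take the centered step functions on $m$ equal cells. The squared distance of $1_{[0,t]}-t$ from this space is at most

$$\min\{1/m,\,t(1-t)\}\le m^{-2\nu}(t(1-t))^{1-2\nu}.$$

So Theorem 1.1 returns the Mason–van Zwet rate $n^{-\nu}$, with no logarithm, for every $0<\nu<1/2$. This rate is exact. Indeed, for $t=1/n$ the variable $\sqrt n\,\alpha_n(1_{[0,t]}-t)$ is an integer, while its Gaussian counterpart has variance $1-1/n$. Thus the upper bound in (2) is attained up to a constant. The next example attains the lower bound.

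**Proposition 2.2.** *Let $0<\nu<1/2$ and $\xi=(\sigma,\zeta_1,\zeta_2,\dots)$, with independent components and $\zeta_k$ standard normal. Assume that $\sigma>0$, $E\sigma^2=1$ and $P\{\sigma>x\}\asymp x^{-2-4\nu}$ as $x\to\infty$. For $\mathcal H=\{\sigma\zeta_k:k\ge1\}$,*

$$\rho_n(\mathcal H)\asymp\tau(\sqrt n)\asymp n^{-\nu}.$$

### 2.2 The central limit theorem in high dimensions

Call a vector $Y$ in $\mathbb R^d$ *$K$-sub-Gaussian* if $Ee^{\langle\theta,Y\rangle}\le e^{K^2|\theta|^2/2}$ for all $\theta$. Such a vector is centered, and its covariance is at most $K^2$ times the identity.

If $X$ is isotropic and $K$-sub-Gaussian, then $\tau_X\le\sqrt d$ and $\tau_X$ vanishes on $[K,\infty)$. Hence

$$W(n^{-1/2}S_n,G)\le CK\sqrt{d/n}\,\log^{3/2}(en).$$

Because this is linear in $K$, it contains Zhai's bound for isotropic vectors with $|X|\le K$, up to the power of the logarithm.

Heavy tails are handled by Winsorizing. Suppose that $X$ is isotropic and is $\sigma$-sub-Gaussian conditionally on a positive random variable $\sigma$. The choice $Y=X\min(1,K/\sigma)$ gives $\tau_X(K)^2\le d\,E(\sigma-K)_+^2$. Therefore, for $0<\nu<1/2$,

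$$W(n^{-1/2}S_n,G)\le C_\nu\,(d\,E\sigma^{2+4\nu})^{1/2}\,(n^{-1}\log(en))^\nu .$$

In the other direction, if an isotropic $X$ takes $M$ values, then $Z=X$ in Theorem 1.3 gives $W^2(n^{-1/2}S_n,G)\ge(d-4n\log M)/2$.

### 2.3 Rates for the equivalence of local experiments

Let $E_{0,n}$ consist of $n$ independent observations with $P$-density $1+h/\sqrt n$, $h\in\mathcal H$. Let $E_1$ be the Gaussian shift with likelihood ratios $\exp(B(h)-\|h\|_2^2/2)$. Write $\Delta$ for Le Cam's distance.

**Proposition 2.3.** *If $|h|\le1/2$ for all $h\in\mathcal H$, then $\Delta(E_{0,n},E_1)\le C\{J_n(\tau)+n^{-1/2}\}$.*

For bounded scores, this gives a rate in the setting of Mason's Proposition 2.4, with no condition on variation or compactness.

## 3 Proofs of Theorems 1.1, 1.2 and 1.3

Numbers are identified with multiples of the identity matrix, so $G_t$ has the law of $\sqrt t\,G$. When vectors $G$, $G_t$ or $G_\Sigma$ occur in a sum, they are independent of each other and of everything else in it. Matrices and arrays carry the Hilbert–Schmidt inner product and norm $|\cdot|$. Inequalities between symmetric matrices refer to quadratic forms. We use freely that adding the same independent vector to both arguments does not increase $W$.

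### 3.1 The lower bounds

Given a coupling of the sample with $B$, set

$$T_if(x)=\sqrt n\,E[B(f)\mid\xi_i=x],\qquad T=n^{-1}\sum_{i=1}^nT_i .$$

Jensen's inequality gives $\int e^{Tf}dP\le Ee^{\sqrt nB(f)}$, so $T\in\mathcal T_{\sqrt n}$. Let $D=\alpha_n(h)-B(h)$. The variables $E[D|\xi_i]=n^{-1/2}(h-T_ih)(\xi_i)$ are projections of $D$ onto mutually orthogonal subspaces. Thus

$$\|h-Th\|_2^2\le n^{-1}\sum_i\|h-T_ih\|_2^2\le ED^2 .$$

This proves the lower bound in Theorem 1.1. The same computation with $Y=n^{-1}\sum_i y_i(X)$, where $y_i(x)=\sqrt nE[G_\Sigma|X_i=x]$, proves the one in Theorem 1.2. The lower bound in Theorem 1.3 then follows from the next lemma.

**Lemma 3.1.** *Let $X$ be isotropic in $\mathbb R^d$, and let $Y$ be a $K$-sub-Gaussian vector jointly distributed with it. Then*

$$r_X(2K)^2\le2E|X-Y|^2\qquad\text{and}\qquad r_X(1)^2\ge d/7 .$$

*Proof.* Given $Z$, we may take it conditionally independent of $Y$ given $X$, so that $I(Y;Z)\le I(X;Z)$. The variational formula for relative entropy, applied to linear functions, gives $E|E[Y|Z]|^2\le2K^2I(Y;Z)$. Hence

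$$E|E[X|Z]|^2\le2E|X-Y|^2+4K^2I(X;Z).$$

For the second claim take $Z=X+G$. Then $E|E[X|Z]|^2\ge d-E|X-Z/2|^2=d/2$, and $I(X;Z)\le(d/2)\log2$. □

### 3.2 A martingale with sub-Gaussian increments

The next lemma rests on the classical optimality condition for rate distortion and for mixture likelihoods; see Berger (1971) and Lindsay (1983).

**Lemma 3.2.** *Let $X$ take finitely many values in $\mathbb R^d$, and let $K>0$. There is a finitely valued $Z$ such that $X-Z$ is $K$-sub-Gaussian given $Z$, and*

$$2K^2I(X;Z)\le E|Z-EX|^2 .$$

*Proof.* Put $k(x,z)=\exp(-|x-z|^2/2K^2)$ and $f_\lambda(x)=\int k(x,z)\lambda(dz)$. Maximize $E\log f_\lambda(X)$ over finitely supported probability measures $\lambda$ on the convex hull $H$ of the support of $X$. The maximum is attained, because the vectors $(f_\lambda(x))_x$ have positive entries and form the convex hull of a compact set in a finite dimensional space. Let $\lambda$ be a maximizer and write $f=f_\lambda$.

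Differentiating toward the point mass at $z$ gives

$$E\{k(X,z)/f(X)\}\le1 \tag{4}$$

for $z\in H$. Projecting $z$ onto $H$ can only increase $k(X,z)$, so (4) holds for all $z$. The left side of (4) has $\lambda$-integral one, so equality holds on the support of $\lambda$.

Define $P\{Z=z|X=x\}=\lambda\{z\}k(x,z)/f(x)$. Given $Z=z$, the law of $X$ then has density $k(\cdot,z)/f$ with respect to its unconditional law. Since

$$k(x,z+K^2\theta)=k(x,z)\exp\{\langle\theta,x-z\rangle-K^2|\theta|^2/2\},$$

inequality (4) at $z+K^2\theta$ is the asserted sub-Gaussian bound. In particular, $E[X|Z]=Z$. Finally, comparing $\lambda$ with the point mass at $EX$,

$$I(X;Z)=E\log\frac{k(X,Z)}{f(X)}\le\frac{E|X-EX|^2-E|X-Z|^2}{2K^2}=\frac{E|Z-EX|^2}{2K^2}.\qquad\square$$

**Lemma 3.3.** *Let $X$ be centered and finitely valued, let $K_0>0$, and put $K_j=2^{-j}K_0$. There is a martingale $Z_0,Z_1,\dots$ of finitely valued vectors, converging to $X$ in $L^2$, such that $Z_{j+1}-Z_j$ is $K_j$-sub-Gaussian given $\mathcal F_j=\sigma(Z_0,\dots,Z_j)$, and*

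$$E|Z_j|^2\le2r_X(K_j)^2 . \tag{5}$$

*Proof.* Obtain $Z_j$ by applying Lemma 3.2, with $K_j$, to the conditional law of $X$ given $\mathcal F_{j-1}$, where $\mathcal F_{-1}$ is trivial. Then $Z_j=E[X|\mathcal F_j]$, and $X-Z_j$ is $K_j$-sub-Gaussian given $\mathcal F_j$. By Jensen's inequality so is $Z_{j+1}-Z_j$. Also $E|X-Z_j|^2\le dK_j^2\to0$.

With $Z_{-1}=0$, the chain rule gives

$$I(X;Z_0,\dots,Z_j)\le\sum_{i=0}^j\frac{E|Z_i-Z_{i-1}|^2}{2K_i^2}\le\frac{E|Z_j|^2}{2K_j^2}.$$

Taking $Z=(Z_0,\dots,Z_j)$ in the definition of $r_X(K_j)$ yields (5). □

### 3.3 Gaussian replacement at one scale

We need three known results.

**Fact 3.1.** *There is a universal $c_0\ge1$ with the following property. Let $\eta$ be finitely valued and $K$-sub-Gaussian, and put $s=c_0K^2$. For each value $x$ of $\eta$ there is a 1-Lipschitz map $\Psi_x:\mathbb R^d\to\mathbb R^d$ with $E\Psi_x(G_s)=x$, such that $\Psi_\eta(G_s)$ has law $N(0,s)$ when $G_s$ is independent of $\eta$.*

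This combines three theorems. By van Handel (2025, Theorem 1.1), which strengthens Talagrand's comparison theorem, $\eta$ is dominated in convex order by $G_s/2$ for a suitable $c_0$. Hua, Song and Tudose (2026, Proposition 3.3) then give a martingale coupling of $\eta$ with $N(0,s)$ whose conditional laws given $\eta$ have log-concave densities with respect to $N(0,s)$. By Caffarelli (2000), such laws are 1-Lipschitz images of $N(0,s)$.

**Fact 3.2.** *Let $U_a$ be finitely many symmetric $d\times d$ matrices, let $\zeta_a$ be independent standard normal variables, and let $p\ge2$ be even. Then*

$$E\operatorname{tr}\Big(\sum\zeta_aU_a\Big)^p\le p^{p/2}\operatorname{tr}\Big(\sum U_a^2\Big)^{p/2}, \tag{6}$$

$$E\operatorname{tr}\exp\Big(\sum\zeta_aU_a-\tfrac12\sum U_a^2\Big)\le d. \tag{7}$$

Here (6) is Lust-Piquard's noncommutative Khintchine inequality; see Buchholz (2001) for the constant. Inequality (7) follows by applying Corollary 3.3 of Tropp (2012) to each summand in turn.

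The third result is the Maurey–Pisier inequality (Pisier (1986)).

**Fact 3.3.** *Let $g,g'$ be independent copies of a centered Gaussian vector, and let $F$ be a smooth Lipschitz map into a finite dimensional normed space. For $p\ge1$,*

$$E\|F(g)-EF(g)\|^p\le(\pi/2)^pE\|F'(g)[g']\|^p .$$

The stochastic integral in the next proof is the one used in Lemma 2.3 of Hua, Song and Tudose (2026).

**Lemma 3.4.** *Let $\eta$ and $s$ be as in Fact 3.1, and let $\Sigma=\operatorname{Cov}\eta$. There are a vector $g$ with law $N(0,s)$ and a random matrix $Q$, possibly dependent on $g$, such that $0\le Q\le s$, $EQ=\Sigma$ and*

$$\eta+G_s\overset d=g+Q^{1/2}G .$$

*Proof.* Let $\beta,\beta'$ be Brownian motions in $\mathbb R^d$, independent of each other and of $\eta$. Put $g=\Psi_\eta(\beta_s)$. Itô's formula for the heat extension of $\Psi_\eta$ gives $g=\eta+\int_0^s\Gamma_ud\beta_u$ with $\Gamma_u\Gamma_u^{\mathsf T}\le1$. Set

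$$N=\int_0^s(1-\Gamma_u\Gamma_u^{\mathsf T})^{1/2}d\beta'_u,\qquad Q=\int_0^s(1-\Gamma_u\Gamma_u^{\mathsf T})\,du .$$

Given $\eta$, the vector $g-\eta+N$ has law $N(0,s)$ by Lévy's theorem. Given $(\eta,\beta)$, the vector $N$ has law $N(0,Q)$. So both sides of the asserted identity have the law of $g+N$. Comparing covariances gives $EQ=\Sigma$. □

Fix an even $p\ge2$. For any pair $(g,Q)$ with $g\sim N(0,s)$ and $0\le Q\le s$, define

$$\kappa=E[Q\otimes g],\qquad v=E\operatorname{tr}Q+sde^{-p}.$$

**Lemma 3.5.** *We always have $|\kappa|^2\le s^2v$. If $EQ\le1$, then also $|\kappa|^2\le2psv$.*

*Proof.* Put $\zeta=g/\sqrt s$ and $U_a=E[Q\zeta_a]$, so that $|\kappa|^2=s\sum|U_a|^2$. Bessel's inequality gives $\sum|U_a|^2\le E|Q|^2\le sv$.

Next let $N=\sum\zeta_aU_a-\frac12\sum U_a^2$. If $EQ\le1$, then $E\langle Q,N\rangle\ge\frac12\sum|U_a|^2$. On the other hand $N\le p+e^{N-p}$, so by (7),

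$$E\langle Q,N\rangle\le pE\operatorname{tr}Q+sde^{-p}\le pv.\qquad\square$$

Let $\mathcal V$ be the set of functions on $\mathbb R^d$ with a 1-Lipschitz gradient, and write $V_t(x)=EV(x+G_t)$. The following third order expansion is the central estimate.

**Lemma 3.6.** *In the setting of Lemma 3.4, for $V\in\mathcal V$ and $t\ge2s$,*

$$\Big|EV_t(\eta)-EV_t(G_\Sigma)-\tfrac12\langle\kappa,\nabla^3V_t(0)\rangle\Big|\le Cpsv/t .$$

*Proof.* Put $t'=t-s$ and $F=\nabla^2V_{t'}$. The operator norm of $F$ is at most one.

*Step 1.* For a fixed matrix $0\le Q\le s$ let $A=(t'+Q)^{1/2}-\sqrt{t'}$. Then $2\sqrt{t'}A=Q-A^2$, and

$$\operatorname{tr}A^2\le\frac{\operatorname{tr}Q^2}{4t'}\le\frac{s\operatorname{tr}Q}{2t}.$$

Expand $V$ to first order at $x+\sqrt{t'}G$ with increment $AG$. The remainder is at most $|AG|^2/2$ in absolute value. By Gaussian integration by parts, the linear term has mean $\sqrt{t'}\langle A,F(x)\rangle$. Therefore

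$$\Big|EV\big(x+(t'+Q)^{1/2}G\big)-V_{t'}(x)-\tfrac12\langle Q,F(x)\rangle\Big|\le\operatorname{tr}A^2 .$$

Now $\eta+G_t\overset d=g+(t'+Q)^{1/2}G$ and $G_\Sigma+G_t\overset d=g+(t'+\Sigma)^{1/2}G$. Applying the last bound to both, and using $EQ=\Sigma$, we get

$$\Big|EV_t(\eta)-EV_t(G_\Sigma)-\tfrac12E\langle Q,F(g)-EF(g)\rangle\Big|\le sv/t. \tag{8}$$

Let $\Theta=EF'(g)=\nabla^3V_t(0)$ and $R=F(g)-EF(g)-\Theta[g]$. Since $E\langle Q,\Theta[g]\rangle=\langle\kappa,\Theta\rangle$, it remains to bound $E\langle Q,R\rangle$.

*Step 2.* For a random symmetric matrix $N$ write $\|N\|_{(p)}=(E\operatorname{tr}N^p)^{1/p}$. Suppose that $N$ is a bounded function of a standard normal vector $G$, and let $U_a$ be the mean of $N$ times the $a$th coordinate of $G$. Bessel's inequality gives $\sum U_a^2\le EN^2$. By (6), together with the monotonicity and convexity of $A\mapsto\operatorname{tr}A^{p/2}$ on positive matrices,

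$$\big\|E_G[N\langle G,\zeta\rangle]\big\|_{(p)}\le\sqrt p\,\|N\|_{(p)}, \tag{9}$$

where $\zeta$ is an independent standard normal vector.

Let $M$ be the almost everywhere defined Hessian of $V$, so that $\operatorname{tr}M^p\le d$. With $G,G'$ independent and standard normal,

$$F''(x)[y,z]=\frac2{t'}E\Big[M\big(x+\sqrt{t'/2}\,(G+G')\big)\langle G,y\rangle\langle G',z\rangle\Big].$$

Let $g',g''$ be independent copies of $g$. Applying (9) once in $G$ and once in $G'$ gives $\|F''(x)[g',g'']\|_{(p)}\le(2ps/t')d^{1/p}$ for every $x$. Two applications of Fact 3.3, the second for fixed $g'$, now yield

$$\|R\|_{(p)}\le\frac\pi2\big\|F'(g)[g']-\Theta[g']\big\|_{(p)}\le\frac{\pi^2}4\big\|F''(g)[g',g'']\big\|_{(p)}\le\delta d^{1/p},$$

where $\delta=\pi^2ps/t$.

*Step 3.* As matrices, $\pm R\le e\delta+(e\delta)^{1-p}R^p$. Since $0\le Q\le s$,

$$|E\langle Q,R\rangle|\le e\delta\,(E\operatorname{tr}Q+sde^{-p})=e\delta v .$$

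Together with (8), this proves the lemma. □

The first inequality below compares $W$ with Zolotarev's metric. Such comparisons are due to Rio (2009) on the line and to Bołbotowski and Bouchitté (2025) in $\mathbb R^d$. We give a proof because we also need the gradient bound.

**Lemma 3.7.** *For square integrable vectors $Y,Y'$ in $\mathbb R^d$ there is a $V\in\mathcal V$ such that*

$$EV(Y)-EV(Y')\ge\tfrac14W^2(Y,Y'),\qquad E|\nabla V(Y')|^2\le W^2(Y,Y').$$

*Proof.* In an optimal coupling, $Y\in\partial\phi(Y')$ almost surely for some proper lower semicontinuous convex $\phi$ (Villani (2003), Theorem 2.12). The proximal map $\Pi=(1+\partial\phi)^{-1}$ is a gradient, the map $1-2\Pi$ is 1-Lipschitz, and $\Pi(Y+Y')=Y'$.

Define $V\in\mathcal V$ by $\nabla V(z)=z-\Pi(2z)$. At $z=(Y+Y')/2$ this gradient equals $(Y-Y')/2$. Expanding at that point gives $V(Y)-V(Y')\ge|Y-Y'|^2/4$ and $|\nabla V(Y')|\le|Y-Y'|$. □

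**Proposition 3.1.** *Let $(\omega_i,\eta_i)$, $1\le i\le m$, be independent copies of a finitely valued pair $(\omega,\eta)$. Assume that $\eta$ is $K$-sub-Gaussian given $\omega$, that $\Sigma=\operatorname{Cov}\eta\le1$, and that $2c_0K^2\le m$. For any $\mathbb R^d$-valued function $b$ and any even $p\ge2$,*

$$W^2\Big(\sum_i\{b(\omega_i)+\eta_i\}+G_m,\ \sum_ib(\omega_i)+G_{m+m\Sigma}\Big)\le CpK^2\big(E|\eta|^2+K^2de^{-p}\big).$$

*Proof.* Put $s=c_0K^2$. We first work conditionally on all the $\omega_i$. Let $\Sigma_i,\kappa_i,v_i$ belong to the conditional law of $\eta_i$ through Lemma 3.4.

For $0\le u\le1$, independently for each $i$, let $\eta_i^u$ equal $\eta_i$ with probability $u$, and an independent $N(0,\Sigma_i)$ vector otherwise. Set

$$Y_u=\sum_i\eta_i^u,\qquad Y_u^i=Y_u-\eta_i^u,\qquad w=\sup_uW(Y_u+G_m,\,Y_0+G_m)<\infty .$$

Fix $u_0$, and take $V$ from Lemma 3.7 for the pair $Y_{u_0}+G_m$, $Y_0+G_m$. Since $\nabla V$ is 1-Lipschitz, $E|\nabla V(Y_u+G_m)|^2\le4w^2$ for every $u$.

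Write $\Theta_u=E\nabla^3V_m(Y_u)$ and $\Theta_u^i=E\nabla^3V_m(Y_u^i)$. We have

$$\nabla^3V_m(x)=m^{-1}E\big[\nabla V(x+\sqrt m\,G)\otimes(GG^{\mathsf T}-1)\big].$$

Moreover $|E[f(G)(GG^{\mathsf T}-1)]|^2\le2Ef(G)^2$ for scalar $f$, by Bessel's inequality. It follows that

$$|\Theta_u|\le\frac{2\sqrt2\,w}m,\qquad|\Theta_u-\Theta_u^i|\le\frac{\sqrt2\,E|\eta_i^u|}m\le\frac{\sqrt{2v_i}}m. \tag{10}$$

Apply Lemma 3.6 to the translates $V(Y_u^i+\cdot)$. Then use (10) and the bound $|\kappa_i|\le s\sqrt{v_i}$ to obtain

$$\begin{aligned}\frac d{du}EV_m(Y_u)&=\sum_iE\big\{V_m(Y_u^i+\eta_i)-V_m(Y_u^i+G_{\Sigma_i})\big\}\\&\le\frac12\sum_i\langle\kappa_i,\Theta_u^i\rangle+\frac{Cps}m\sum_iv_i\\&\le\frac{\sqrt2\,w}m\Big|\sum_i\kappa_i\Big|+\frac{Cps}m\sum_iv_i .\end{aligned}$$

Integrate over $[0,u_0]$ and take the supremum over $u_0$. By the choice of $V$, the last line bounds $w^2/4$. Hence

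$$w^2\le\frac C{m^2}\Big|\sum_i\kappa_i\Big|^2+\frac{Cps}m\sum_iv_i. \tag{11}$$

Now average over the $\omega_i$, and put $\bar v=Ev_1=E|\eta|^2+sde^{-p}$. After mixing over $\omega$, the pair $(g,Q)$ still has $g\sim N(0,s)$, and now $EQ=\Sigma\le1$. The two parts of Lemma 3.5 therefore give

$$E\Big|\sum_i\kappa_i\Big|^2\le m^2|E\kappa_1|^2+mE|\kappa_1|^2\le2m^2ps\bar v+ms^2\bar v .$$

Since $s\le m$, (11) yields $Ew^2\le Cps\bar v$.

It remains to replace the random covariance by its mean, as in Eldan, Mikulincer and Zhai (2020). The square root is $(2\sqrt m)^{-1}$-Lipschitz in $|\cdot|$ on symmetric matrices that are at least $m$. So

$$E\,W^2\big(G_{m+\sum_i\Sigma_i},G_{m+m\Sigma}\big)\le\frac{E|\sum_i(\Sigma_i-\Sigma)|^2}{4m}\le\frac{s\bar v}4,$$

the distance being computed conditionally on the $\omega_i$. Combine the two conditional couplings and add $\sum_i b(\omega_i)$ to both vectors. □

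### 3.4 Summing the scales and introducing weights

From now on $n$ is fixed and $p=2\lceil\log(en)\rceil$. Thus $p\le4\log(en)$ and $e^{-p/2}\le1/n$.

**Proposition 3.2.** *For isotropic $X$ in $\mathbb R^d$ and $1\le m\le n$,*

$$W(S_m+G_m,G_{2m})\le C\sqrt p\int_0^{\sqrt{m/p}}r_X(K)\,dK .$$

*Proof.* Let $X'$ be the conditional expectation of $X$ given a finite partition of $\mathbb R^d$, and let $\Sigma'\le1$ be its covariance. Any $Z$ jointly distributed with $X'$ can be taken conditionally independent of $X$ given $X'$. Then $E[X|Z]=E[X'|Z]$ and $I(X;Z)=I(X';Z)$. Hence $r_{X'}\le r_X$.

Apply Lemma 3.3 to $X'$ with $K_0^2=m/(c_0p)$. With $Z_{j,i}$ independent copies of $Z_j$, put

$$H_j=\sum_{i=1}^mZ_{j,i}+G_{m(\Sigma'-\operatorname{Cov}Z_j)}+G_m .$$

As $j\to\infty$, $H_j$ converges in $W$ to $S_m'+G_m$, where $S_m'$ is a sum of $m$ independent copies of $X'$. Proposition 3.1, with $\omega=(Z_0,\dots,Z_j)$ and $\eta=Z_{j+1}-Z_j$, together with (5), gives

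$$W(H_{j+1},H_j)\le C\sqrt p\,\big\{K_jr_X(K_{j+1})+K_j^2\sqrt d/n\big\}.$$

Also

$$W(H_0,G_{m+m\Sigma'})\le2(mE|Z_0|^2)^{1/2}\le C\sqrt p\,K_0r_X(K_0).$$

Since $r_X$ is nonincreasing, summation yields

$$W(S_m'+G_m,G_{m+m\Sigma'})\le C\sqrt p\Big\{\int_0^{K_0}r_X(K)\,dK+K_0^2\sqrt d/n\Big\}.$$

We have $K_0^2/n\le\min(K_0,1)$, and $r_X(1)^2\ge d/7$ by Lemma 3.1. So the integral absorbs the last term. Finally, refine the partition so that $X'\to X$ in $L^2$. □

Let $a_1\ge\dots\ge a_d\ge a_{d+1}=0$, and write $x^{(k)}$ for the first $k$ coordinates of $x$. Put

$$|x|_a^2=\sum_ka_kx_k^2=\sum_k(a_k-a_{k+1})|x^{(k)}|^2,$$

and let $W_a$ be the Wasserstein distance for this seminorm. For isotropic $X$ define

$$r_a(K)^2=\sum_k(a_k-a_{k+1})\,r_{X^{(k)}}(K)^2 .$$

By Lemma 3.1, for every $K$-sub-Gaussian $Y$,

$$r_a(2K)^2\le2E|X-Y|_a^2,\qquad r_a(1)^2\ge\tfrac17\sum_ka_k. \tag{12}$$

A change of variables also shows that

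$$J_n(\varphi(\cdot/2))\le2J_n(\varphi). \tag{13}$$

**Proposition 3.3.** *For isotropic $X$ in $\mathbb R^d$, $W_a(n^{-1/2}S_n,G)\le CJ_n(r_a)$.*

*Proof.* Let $m\le n$ and $U=S_m+G_{2m}$. Let $D_k$ be the relative entropy of $U^{(k)}$ with respect to $N(0,3m)$ on $\mathbb R^k$, with $D_0=0$. Joint convexity of relative entropy gives

$$D_k\le\frac1{2m}W^2\big(S_m^{(k)}+G_m^{(k)},G_{2m}^{(k)}\big).$$

We use the coordinatewise coupling of Talagrand (1996). Given $U^{(k-1)}$, map $U_k$ monotonically to a variable $U_k'$ with law $N(0,3m)$. Then $U'$ has the law of $G_{3m}$. Talagrand's inequality bounds the squared distance $W^2$ from $N(0,t)$ by $2t$ times the relative entropy. Together with the chain rule, it gives $E(U_k-U_k')^2\le6m(D_k-D_{k-1})$. Thus

$$E|U-U'|_a^2\le6m\sum_k(a_k-a_{k+1})D_k .$$

Apply Proposition 3.2 to each $X^{(k)}$. By Minkowski's inequality,

$$W_a(S_m+G_{2m},G_{3m})\le C\sqrt p\int_0^{\sqrt{m/p}}r_a(K)\,dK. \tag{14}$$

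To remove the smoothing, we let the summands already replaced smooth the next ones, an idea used by Zhai (2018). Consider $S_{n-k}+G_{k+2}$. Starting at $k=0$, pass from $k$ to $k+m$, where

$$m=\min\{\lfloor(k+2)/2\rfloor,\ n-k\},$$

until $k=n$. Since $2m\le k+2$, each step costs at most the right side of (14). Adding $G_2$ at the start and removing it at the end costs at most $2(2\sum a_k)^{1/2}$. By (12), this is at most a constant times the bound for the first step, where $m=1$.

In every step but the last, $k+2$ grows by a factor of at least $4/3$. A step with $m\ge u^2n$ has $2u^2n\le k+2\le2n$, so there are at most $7\log(e/u)$ such steps. Sum (14) over the steps and substitute $K=u\sqrt{n/p}$. This gives

$$W_a(S_n,G_n)\le C\sqrt n\int_0^1r_a\big(u\sqrt{n/p}\big)\log(e/u)\,du .$$

The claim follows from $p\le4\log(en)$ and (13). □

### 3.5 The upper bounds

For Theorem 1.3, take $a_1=\dots=a_d=1$ in Proposition 3.3.

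For Theorem 1.2, let $a_1\ge a_2\ge\dots$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_k$. The vector $(a_k^{-1/2}\langle X,e_k\rangle)_{k\le d}$ is isotropic. If $Y$ satisfies (3), the corresponding vector for $Y$ is $K$-sub-Gaussian. So (12) gives $r_a(2K)\le\sqrt2\,\tau_X(K)$. By Proposition 3.3 and (13),

$$W(n^{-1/2}S_n,G_\Sigma)\le CJ_n(\tau_X)+2\Big(\sum_{k>d}a_k\Big)^{1/2}.$$

Let $d$ increase to the rank of $\Sigma$.

For Theorem 1.1, give the sample space a Polish topology, and represent $B$ by its values on an orthonormal basis of $L_0^2$. The couplings $\gamma$ of the sample with $B$ form a weakly compact convex set. For each $h$, the map $\gamma\mapsto E_\gamma|\alpha_n(h)-B(h)|^2$ is affine. It is also continuous, because $\alpha_n(h)$ and $B(h)$ are $L^2$ limits of bounded continuous functions under their fixed marginals. The minimax theorem gives

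$$\rho_n(\mathcal H)^2=\sup_\pi\min_\gamma\sum_h\pi\{h\}E_\gamma|\alpha_n(h)-B(h)|^2, \tag{15}$$

where $\pi$ ranges over finitely supported probability measures on $\mathcal H$.

Fix $\pi$, and diagonalize

$$\sum_h\pi\{h\}\,h\otimes h=\sum_{k\le d}a_k\,e_k\otimes e_k,$$

with the $e_k$ orthonormal in $L_0^2$ and the $a_k$ nonincreasing. Put $X=(e_k(\xi))_{k\le d}$. Every coupling of $n^{-1/2}S_n$ with $(B(e_k))_{k\le d}$ extends, by conditional distributions, to a coupling of the sample with $B$. Hence the minimum in (15) is $W_a^2(n^{-1/2}S_n,G)$.

For $T\in\mathcal T_K$, the vector $Y=(Te_k(\xi))_{k\le d}$ is $K$-sub-Gaussian, and

$$E|X-Y|_a^2=\sum_h\pi\{h\}\|h-Th\|_2^2 .$$

Thus $r_a(2K)\le\sqrt2\,\tau(K)$ by (12). Proposition 3.3 and (13) complete the proof. □

## 4 Proofs of Propositions 2.1, 2.2 and 2.3

### 4.1 Proof of Proposition 2.1

Let $f\in\mathcal E_m$ and $b=\sqrt m\|f\|_2$. Since $f$ is centered and $|f|\le b$,

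$$\log\int e^fdP\le\min\{b,\ e^b\|f\|_2^2/2\}\le\frac{2m\|f\|_2^2}{\log m}.$$

For the last step, use the first entry when $b\ge\frac12\log m$ and the second otherwise. So the orthogonal projection onto $\mathcal E_m$ lies in $\mathcal T_K$ whenever $K^2\ge4m/\log m$.

For large $K$ take $m=\lfloor K^2(\log K)/4\rfloor$. Since $\tau$ is bounded, there is a constant $A$ such that

$$\tau(K)\le A\{K^2\log(e+K)\}^{-\nu}\quad\text{for all }K>0 .$$

Put $N=\sqrt{n/\log(en)}$. Then $N^2\log(e+N)\asymp n$, and $\log(e+N)\le\log(e+uN)\log(e/u)$ for $0<u\le1$. Therefore

$$J_n(\tau)=O(n^{-\nu})\int_0^1u^{-2\nu}\log^{1+\nu}(e/u)\,du=O(n^{-\nu}).\qquad\square$$

### 4.2 Proof of Proposition 2.2

The functions $h_k=\sigma\zeta_k$ are orthonormal. Put $\bar\sigma^2=n^{-1}\sum\sigma_i^2$. The variables $\alpha_n(h_k)/\bar\sigma$ are independent, standard normal and independent of $\bar\sigma$. Using them as $B(h_k)$ gives

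$$\rho_n^2\le E(\bar\sigma-1)^2\le E\min(|y|,y^2),\qquad y=\bar\sigma^2-1 .$$

Write $y=y_1+y_2$, where $y_1$ and $y_2$ are the centered averages of $\sigma_i^21\{\sigma_i^2\le n\}$ and $\sigma_i^21\{\sigma_i^2>n\}$. Then $\min(|y|,y^2)\le4y_1^2+2|y_2|$, so

$$\rho_n^2\le4n^{-1}E\sigma^41\{\sigma^2\le n\}+4E\sigma^21\{\sigma^2>n\}=O(n^{-2\nu}).$$

For the converse, let $T\in\mathcal T_K$, $X=(h_k(\xi))_{k\le d}$ and $Y=(Th_k(\xi))_{k\le d}$. Then

$$Ee^{|Y|^2/4K^2}=Ee^{\langle G,Y\rangle/(\sqrt2K)}\le Ee^{|G|^2/4}=2^{d/2}.$$

Hence $P\{|Y|^2>2K^2d\}\le(2/e)^{d/2}$, while $|X|^2/d\to\sigma^2$ almost surely as $d\to\infty$. By the Borel–Cantelli and Fatou lemmas,

$$\sup_k\|h_k-Th_k\|_2^2\ge\liminf_{d\to\infty}d^{-1}E|X-Y|^2\ge E(\sigma-\sqrt2K)_+^2\asymp K^{-4\nu}.$$

Take $K=\sqrt n$ and use $\tau(\sqrt n)\le\rho_n$. □

### 4.3 Proof of Proposition 2.3

Take a coupling that attains $\rho_n$, which exists by the compactness used in Section 3.5. Let $\Lambda_0(h)$ and $\Lambda_1(h)$ be the two likelihood ratios. Since $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$,

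$$\|\log\Lambda_0(h)-\log\Lambda_1(h)\|_2\le\rho_n+Cn^{-1/2}.$$

As in Mason (2001), we use the inequality $\Delta\le\frac12\sup_hE|\Lambda_0(h)-\Lambda_1(h)|$ of Le Cam and Yang (1990, p. 16). Both ratios have mean one, so

$$\tfrac12E|\Lambda_0-\Lambda_1|=E(\Lambda_1-\Lambda_0)_+\le E\{\Lambda_1|\log(\Lambda_0/\Lambda_1)|\}.$$

Now apply the Cauchy–Schwarz inequality, the bound $E\Lambda_1^2\le e^{1/4}$, and Theorem 1.1. □
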